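# Gap-Dependent Quasi-Optimality Constants for Low Multilinear Rank Approximation of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated and the sequentially truncated higher-order SVD ($t$-HOSVD and $st$-HOSVD) of an $N$th-order tensor have squared Frobenius error at most $N$ times the optimal one. Their alternating least squares (ALS) versions, due to Xiao, Yang and Li, carry the same factor, although ALS is most effective when the singular values have a gap at the truncation index. In this paper, we study how far the factor can be lowered when the mode-$n$ unfolding of the input satisfies $\sigma_{R_n+1}^2\le q_n\sigma_{R_n}^2$. We take $N\ge3$ and the worst case over all sizes and truncations. For $st$-HOSVD the best constant is exactly $s_{N-1}$, where $s_0=1$ and $s_n=s_{n-1}+\min\{1,q_ns_{n-1}\}$. It is minimized by processing the modes in order of increasing $q_n$. For $t$-HOSVD the best constant lies between $c=1+\sum_nq_n-\min_nq_n$ and $c+\min\{1,2/c\}$, and it equals $c$ whenever $c^2\min_nq_n\ge4$. For a fixed common ratio $q$ and large $N$, the constant is therefore $1+(N-1)q$ for $t$-HOSVD but $N-O(1)$ for $st$-HOSVD. With slightly enlarged ratios and an additive tolerance term, the upper bounds extend to the ALS versions, provided each ALS call stops within a prescribed tolerance of its optimal residual.

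**Keywords** Low multilinear rank approximation · Truncated HOSVD · Alternating least squares · Quasi-optimality · Singular value gap

**Mathematics Subject Classification** 15A69 · 15A18 · 65F55

## 1 Introduction

Low multilinear rank approximation is a standard way to compress multiway data in signal processing, image analysis and scientific computing [7]. Given $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$ and a truncation $(R_1,\dots,R_N)$, one seeks a tensor attaining
$$\mathrm{opt}=\min\{\|\mathcal A-\mathcal B\|^2:\ \operatorname{rank}B_{(n)}\le R_n\ \text{for all }n\},\tag{1.1}$$
where $B_{(n)}$ is the mode-$n$ unfolding and the norm is the Frobenius norm. The two common direct methods are $t$-HOSVD [2] and $st$-HOSVD [10]. The output $\hat{\mathcal A}$ of either one satisfies [2, 5, 10]
$$\|\mathcal A-\hat{\mathcal A}\|^2\le N\cdot\mathrm{opt}.\tag{1.2}$$
Because the guarantee is the same and the cost is lower, $st$-HOSVD is usually preferred [9]. Fahrbach and Ghadiri [4] proved that for $N\ge3$ the factor $N$ is optimal for both methods. Their examples have $\sigma_{R_n+1}^2/\sigma_{R_n}^2=1/(1+\varepsilon)$ in every mode and give the factor $N/(1+\varepsilon)$, so they approach $N$ only as the gaps close.

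Xiao, Yang and Li [11] replaced the matrix SVDs in the two methods by ALS iterations. Their Theorem 1 gives $\sigma_{R_n+1}^2/\sigma_{R_n}^2$ as the convergence ratio of ALS, and they point out that this ratio is small for a well-chosen truncation. Their error bound [11, Theorem 3] nevertheless keeps the factor in (1.2). They also identify a processing order of least cost for $st$-HOSVD with equal mode sizes [11, Proposition 1], and remark on the lack of theory for choosing the order.

In this paper, we ask how far the error factor can be improved under the assumption that makes ALS fast, namely
$$\sigma_{R_n+1}^2(A_{(n)})\le q_n\,\sigma_{R_n}^2(A_{(n)}),\qquad 0<q_n\le1,\quad n=1,\dots,N.\tag{1.3}$$
Condition (1.3) does not force the relative error to be small, since arbitrarily many singular values may be discarded. For $N\ge3$, and in the worst case over sizes and truncations, we obtain the following.

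- For $st$-HOSVD we find the optimal constant for every $(q_1,\dots,q_N)$, and a processing order that minimizes it.
- For $t$-HOSVD we find the optimal constant to within an additive $1$ in all cases, and exactly in an explicit range. For equal ratios $q_n=q$ and $N\ge2q^{-3/2}$, it is $1+(N-1)q$.
- The two methods no longer have the same worst case. For fixed $q<1$ and growing $N$, the gap reduces the constant of $t$-HOSVD by the factor $q$ asymptotically, but that of $st$-HOSVD only by a bounded amount.

Spectral separation has been used in the perturbation theory of (1.1) [3], in signal-plus-noise models [12], and in the convergence analysis of higher-order orthogonal iteration [8]. Error analyses of randomized and mixed-precision HOSVD [1, 9] rest on the sum of discarded singular values that underlies (1.2). We know of no earlier improvement of (1.2) that depends only on the ratios $q_n$. Our main examples borrow two ideas from [4]: sparse tensors with diagonal Gram matrices, and one decoy component that misleads many modes. The additional mechanism is that entries discarded at early steps are what kept the gaps of later modes open.

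Sec. 2 fixes the notation. Sec. 3 states the constants for the exact algorithms, and Sec. 4 treats the ALS-based ones. The examples are constructed in Sec. 5, and Sec. 6 concludes. The upper bounds are proved in the appendices.

## 2 Notations and Basic Algorithms

The main symbols are collected below. Throughout, $N\ge3$ and arithmetic is exact.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Frobenius norm and inner product |
| $\sigma_j(K)$ | $j$th largest singular value, zero beyond the rank |
| $P^\perp$ | $I-P$, for an orthogonal projector $P$ |
| $P_n\mathcal X$ | mode-$n$ product $\mathcal X\times_nP_n$ |
| $\circ$, $u^{\circ d}$ | outer product, $d$-fold outer power |
| $\mathbf q$, $q_{\min}$ | $(q_1,\dots,q_N)$ and its smallest entry |

All projectors are orthogonal. Projectors acting on different modes commute, and they do not increase the rank of any unfolding.

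We use three standard facts [6]. The first is the Eckart–Young theorem,
$$\min_{\operatorname{rank}Y\le r}\|K-Y\|^2=\sum_{j>r}\sigma_j^2(K)=\|K\|^2-\max_V\|KV\|^2,$$
where $V$ ranges over projectors of rank at most $r$. Second, multiplication by a projector increases no singular value. Third, $\sigma_j(K-Y)\ge\sigma_{r+j}(K)$ if $\operatorname{rank}Y\le r$.

The *excess* of a rank-$r$ projector $P$ for a matrix $K$ is
$$\epsilon=\|P^\perp K\|^2-\sum_{j>r}\sigma_j^2(K)\ge0.$$
It vanishes when $P$ projects onto a dominant left singular subspace.

Both algorithms choose projectors $P_n$ of rank $R_n$ and return $\hat{\mathcal A}=\mathcal A_N$, where
$$\mathcal A_0=\mathcal A,\qquad\mathcal A_n=P_n\mathcal A_{n-1}.$$
The projector $P_n$ is computed from a matrix $K_n$. In $t$-HOSVD, $K_n=A_{(n)}$. In $st$-HOSVD, $K_n=(\mathcal A_{n-1})_{(n)}$, with the modes numbered in processing order. Compressing the processed modes, as implementations do, leaves $K_nK_n^T$ unchanged. In the exact algorithms, $P_n$ has zero excess for $K_n$, and ties are broken arbitrarily.

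Let $C_t(\mathbf q)$ and $C_{st}(\mathbf q)$ be the smallest constants $C$ for which the respective exact algorithm satisfies $\|\mathcal A-\hat{\mathcal A}\|^2\le C\cdot\mathrm{opt}$ for all sizes, truncations and tensors obeying (1.3). For both algorithms, (1.3) is a condition on the input only.

## 3 Quasi-Optimality Constants for $t$-HOSVD and $st$-HOSVD

The upper bounds start from a weighted form of the Eckart–Young theorem. If a matrix has gap ratio $q$, its leading singular values can be multiplied by $\sqrt q$ without changing their position in the ordering. The following lemma makes this observation stable under earlier truncations and inexact projectors.

**Lemma 1.** *Let $\sigma_{r+1}^2(M)\le q\,\sigma_r^2(M)$ with $0<q\le1$. Let $K=MZ$ for a projector $Z$, and put $\Lambda=\|M-K\|^2$. Let $P$ be a rank-$r$ projector with excess $\epsilon$ for $K$. For $0<\delta\le1$, put $p=\min\{1,(1+\delta)q\}$ and $\Delta=(2+1/\delta)\epsilon$. Then every $Y$ of rank at most $r$ satisfies*
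$$\|P^\perp K\|^2\le\|P^\perp(K-Y)\|^2+p\big(\|P(K-Y)\|^2+\Lambda\big)+\Delta.\tag{3.1}$$
*If $\epsilon=0$, then (3.1) holds with $p=q$ and $\Delta=0$.*

The proof is in Appendix A. The term $\Lambda$ is absent in $t$-HOSVD. In $st$-HOSVD it is the error accumulated so far, and it makes the losses compound.

**Theorem 1.** *Let $N\ge3$ and $\mathbf q\in(0,1]^N$. Define*
$$s_0=1,\qquad s_n=s_{n-1}+\min\{1,\,q_ns_{n-1}\}.$$
*Then $C_{st}(\mathbf q)=s_{N-1}$.*

The upper bound is proved in Appendix B and the lower bound in Sec. 5.2.

**Remark 1.** Suppose that all $q_n=q$, and let $k\ge0$ be the least integer with $q(1+q)^k\ge1$. Then
$$C_{st}=\begin{cases}(1+q)^{N-1},&N-1\le k,\\ N-1-k+(1+q)^k,&N-1\ge k.\end{cases}$$
After $k$ modes, each further mode costs as much as it would without a gap.

Theorem 1 gives a rule for the processing order that is based on the worst-case error. It complements the cost-based rule of [11].

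**Proposition 1.** *Among all processing orders, $C_{st}$ is minimized by any order with $q_1\le q_2\le\dots\le q_N$.*

*Proof.* We have $s_n=f_{q_n}(s_{n-1})$, where $f_q(s)=\min\{(1+q)s,s+1\}$ is nondecreasing in $q$ and $s$. Moreover,
$$f_{q'}(f_q(s))=\min\{(1+q)(1+q')s,\ (1+q)s+1,\ (1+q')(s+1),\ s+2\}.$$
Exchanging $q$ and $q'$ turns the middle terms into $(1+q')s+1$ and $(1+q)(s+1)$. If $q\le q'$, both are at least $(1+q)s+1$, so $f_{q'}(f_q(s))\le f_q(f_{q'}(s))$. Hence sorting two adjacent modes among the first $N-1$ cannot increase $s_{N-1}$. Sorting the last two cannot increase it either, since $q_N$ does not enter. $\square$

For $t$-HOSVD the ratios essentially add.

**Theorem 2.** *Let $N\ge3$, $\mathbf q\in(0,1]^N$ and $c=1+\sum_nq_n-q_{\min}$. Then $c\le C_t(\mathbf q)\le\bar C_t(\mathbf q)$, where*
$$\bar C_t(\mathbf q)=\begin{cases}c,&c^2q_{\min}\ge4,\\[2pt] \min\big\{c+1,\ c+2/c,\ \prod_n(1+q_n)-q_{\min}\big\},&\text{otherwise.}\end{cases}$$

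The upper bound is proved in Appendix C and the lower bound in Sec. 5.2.

**Remark 2.** The difference $\bar C_t-c$ tends to zero when $\sum_nq_n\to\infty$, and it is of second order when $\sum_nq_n\to0$. Some restriction is necessary for the equality $C_t=c$. Sec. 5.4 shows that it fails for $N\ge27$ and sufficiently small equal ratios.

**Table 1.** The constants for equal ratios $q_n=q$. The last two values of $C_{st}$ are rounded.

| $N$ | $q$ | $C_t$ | $C_{st}$ |
|---|---|---|---|
| 3 | 0.1 | between 1.2 and 1.231 | 1.21 |
| 3 | 0.75 | 2.5 | 2.75 |
| 5 | 0.5 | 3 | 4.25 |
| 20 | 0.25 | 5.75 | 16.77 |
| 100 | 0.1 | 10.9 | 84.83 |

## 4 Error Analysis of the ALS-Based Algorithms

In $t$-HOSVD-ALS and $st$-HOSVD-ALS, $P_n$ projects onto the range of the left factor $L$ that ALS computes for $K_n$. As in the error analysis of [11], we take $L$ to have full column rank and the right factor $R$ to be the least squares solution for $L$. Thus $LR^T=P_nK_n$. The stopping criterion assumed in [11, Theorem 3] is
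$$\|P_n^\perp K_n\|\le\Big(\sum_{j>R_n}\sigma_j^2(K_n)\Big)^{1/2}+\eta\|\mathcal A\|,\tag{4.1}$$
and the bound stated there is $\|\mathcal A-\hat{\mathcal A}\|\le\sqrt N\,(\sqrt{\mathrm{opt}}+\eta\|\mathcal A\|)$.

**Theorem 3.** *Let $N\ge3$, assume (1.3), and suppose that (4.1) holds for every $n$. For $0<\delta\le1$, put $p_n=\min\{1,(1+\delta)q_n\}$. Then*
$$\|\mathcal A-\hat{\mathcal A}\|\le\sqrt C\,\Big(\sqrt{\mathrm{opt}}+(2+1/\delta)N\eta\|\mathcal A\|\Big),$$
*with $C=\bar C_t(\mathbf p)$ for $t$-HOSVD-ALS and $C=C_{st}(\mathbf p)$ for $st$-HOSVD-ALS.*

The proof is in Appendix D. No gap is assumed for the intermediate tensors.

**Remark 3.** The gain is in the coefficient of $\sqrt{\mathrm{opt}}$, while the coefficient of $\eta$ is larger than in [11]. The theorem does not cover the stagnation test that [11] uses in practice in place of (4.1).

**Remark 4.** In the examples of Sec. 5.2, every $K_n$ has a strict gap at index $R_n$. Any outputs satisfying (4.1) therefore converge to the exact ones as $\eta\to0$. Hence the coefficient of $\sqrt{\mathrm{opt}}$ cannot be less than $\sqrt{C_{st}(\mathbf q)}$ for $st$-HOSVD-ALS, or less than $\sqrt c$ for $t$-HOSVD-ALS.

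## 5 Extremal Examples

### 5.1 A family with diagonal Gram matrices

For each $n<N$, choose reals $\nu_n>0$ and $0<\theta_n<q_n$, and integers $a_n,b_n\ge0$ with $a_n+b_n\ge1$. Put
$$L_0=0,\qquad L_n=L_{n-1}+\theta_n\nu_n(a_n+b_n),$$
and assume that
$$\nu_n(a_n+q_nb_n)\le1,\qquad(1-\theta_n)\nu_nb_n\le L_{n-1}.\tag{5.1}$$
In particular, $b_1=0$ and $L_1>0$.

**Proposition 2.** *There are a tensor and a truncation satisfying (1.3), with $\mathrm{opt}=1$, on which $st$-HOSVD has squared error $1+L_{N-1}$. If $q_n<1$ whenever $b_n>0$, then $t$-HOSVD has squared error $1+\sum_{n<N}\theta_n\nu_na_n$ on the same tensor.*

*Proof.* Give mode $n<N$ an index $0$ and four further disjoint groups of indices: $S_n$ and $T_n$ of size $a_n$, and $S_n'$ and $T_n'$ of size $b_n$. Define three vectors on these indices, with all unlisted entries zero.

- $\zeta_n$ equals $\nu_n$ on $S_n$ and $q_n\nu_n$ on $S_n'$. Its entry at $0$ makes its sum $1$.
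- $\xi_n$ equals $\theta_n\nu_n$ on $T_n\cup T_n'$.
- For $n\ge2$, $\chi_n$ equals $(1-\theta_n)\nu_n/L_{n-1}$ on $T_n'$. Its entry at $0$ makes its sum $1$.

They are nonnegative by (5.1). With $e_0$ the indicator vector of the index $0$, define arrays of order $N-1$ by
$$w_0=\zeta_1\circ\cdots\circ\zeta_{N-1},\qquad w_m=e_0^{\circ(m-1)}\circ\xi_m\circ\chi_{m+1}\circ\cdots\circ\chi_{N-1}\quad(1\le m<N).$$
The entries of $w_0$ sum to $1$, and those of $w_m$ sum to $L_m-L_{m-1}$. The supports are disjoint. Indeed, on the support of $w_m$ the first coordinate that lies in a $T$ or $T'$ group is the $m$th, and on the support of $w_0$ there is no such coordinate.

For each $m$ and each tuple $j$ in the support of $w_m$, create a mode-$N$ index $j$ and set
$$\mathcal A_{j_1,\dots,j_{N-1},j}=\sqrt{w_m(j)}.$$
We call this an entry of *type $m$*. The entries of type $0$ form the decoy.

Fix $H>\max\{\nu_1,\dots,\nu_{N-1},1/q_N\}$. Consider the index $0$ of each mode $n<N$, and the mode-$N$ index of each entry of nonzero type. For every one of these indices, add an entry $\sqrt H$ that has this index in its mode and newly created indices in the other $N-1$ modes. All indices of the added entries are called *heavy*. All remaining entries of $\mathcal A$ are zero. For $n<N$, let $R_n$ be $a_n+b_n$ plus the number of heavy indices of mode $n$. Let $R_N$ be the number of heavy indices of mode $N$.

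Since $N\ge3$, any two nonzero entries differ in at least two coordinates. The Gram matrix of each unfolding is therefore diagonal, and it remains so when entries are set to zero. Its eigenvalues are the squared norms of the slices, and a truncation deletes the lightest slices. For $n<N$ the squared norms are as follows.

| Slice | heavy | $S_n$ | $S_n'$ | $T_n$ | $T_n'$ |
|---|---|---|---|---|---|
| In $\mathcal A$ | $\ge H$ | $\nu_n$ | $q_n\nu_n$ | $\theta_n\nu_n$ | $\nu_n$ |
| With types $1,\dots,n-1$ removed | $\ge H$ | $\nu_n$ | $q_n\nu_n$ | $\theta_n\nu_n$ | $\theta_n\nu_n$ |

The first row gives (1.3) for $n<N$. In mode $N$, the non-heavy slices contain exactly the type-$0$ entries, whose squares sum to $1<q_NH$. This gives (1.3) for $n=N$, and also $\mathrm{opt}\ge1$. Removing the type-$0$ entries leaves a tensor supported on the heavy, $T$ and $T'$ indices. That tensor is feasible in (1.1), so $\mathrm{opt}=1$.

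Suppose that $st$-HOSVD has removed exactly the types $1,\dots,n-1$ before step $n<N$. By the second row, it now deletes $T_n\cup T_n'$, which removes exactly type $n$. The last step removes type $0$. The squared error is $L_{N-1}+1$.

By the first row, $t$-HOSVD deletes $S_n'\cup T_n$ in mode $n<N$. In mode $N$ it deletes type $0$. The slices in $S_n'$ contain only type $0$. Those in $T_n$ contain only type $n$ and have total squared norm $\theta_n\nu_na_n$. Summing gives the last assertion. $\square$

When $b_n>0$, the matrix truncated at step $n$ of $st$-HOSVD has gap ratio $\theta_n/q_n$, which can be arbitrarily close to $1$. Sequential truncation can thus also destroy the good ALS convergence ratio of the input.

### 5.2 The lower bounds in Theorems 1 and 2

For Theorem 2, number the modes so that $q_N=q_{\min}$, and take $a_n=\nu_n=1$ and $b_n=0$. The squared error of $t$-HOSVD is $1+\sum_{n<N}\theta_n$, which tends to $c$ as $\theta_n\uparrow q_n$.

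For Theorem 1, we show by induction that $1+L_n$ can be made arbitrarily close to $s_n$. This is clear for $n=0$. Given $L_{n-1}$, set
$$\beta=\min\Big\{\frac{L_{n-1}}{1-\theta_n},\frac1{q_n}\Big\},\qquad b_n=\Big\lfloor\frac\beta{\nu_n}\Big\rfloor,\qquad a_n=\Big\lfloor\frac{1-q_n\beta}{\nu_n}\Big\rfloor.$$
Then (5.1) holds, and $a_n+b_n\ge1$ for small $\nu_n$. As $\nu_n\to0$,
$$L_n-L_{n-1}\to\theta_n\big(1+(1-q_n)\beta\big).$$
As $\theta_n\uparrow q_n$, this limit tends to $\min\{q_n(1+L_{n-1}),1\}$, both for $q_n<1$ and for $q_n=1$. The map $s\mapsto s+\min\{1,q_ns\}$ is continuous, so the induction closes. Proposition 2 now gives $C_{st}(\mathbf q)\ge s_{N-1}$.

### 5.3 Separation of the two methods on one tensor

Let all $q_n=q<1$, and let $0<\varepsilon<q$. Take all $\theta_n=\theta\in(\varepsilon,q)$. Choose $a_1=1$, $b_1=0$ and $\nu_1=\varepsilon/\theta$. For $2\le n<N$, choose
$$a_n=0,\qquad b_n=1,\qquad\nu_n=\min\{L_{n-1}/(1-\theta),\,1/q\}.$$
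Then $t$-HOSVD has squared error $(1+\varepsilon)\,\mathrm{opt}$.

Starting from $L_1=\varepsilon$, each step either adds $\theta/q$, or multiplies $L_{n-1}$ by $(1-\theta)^{-1}\ge e^\theta$ and leaves $L_n<1/q$. The second case occurs at most $\theta^{-1}\ln(1/(q\varepsilon))$ times. Hence
$$1+L_{N-1}\ge1+\varepsilon+\frac\theta q(N-2)-\frac1q\ln\frac1{q\varepsilon}.$$
For $\theta$ close to $q$, the squared error of $st$-HOSVD in the order $1,\dots,N$ is therefore at least
$$\Big(N-1-\frac1q\ln\frac1{q\varepsilon}\Big)\,\mathrm{opt}.$$

### 5.4 A second-order term for $t$-HOSVD

Let $d=N-1$, let $\alpha>0$ be small, and put $h=\frac12\sqrt{\alpha(1-\alpha)}$. With standard basis vectors $e_i$, define
$$\phi=\sqrt{1-\alpha}\,e_1-\sqrt\alpha\,e_2,\qquad\mathcal X=e_1^{\circ d}+h\sum_{n=1}^de_1^{\circ(n-1)}\circ e_2\circ e_1^{\circ(d-n)},$$
$$\mathcal A=\big(\mathcal X+\sqrt H\,e_3^{\circ d}\big)\circ e_1+2^{-1/2}\phi^{\circ d}\circ e_2\in\mathbb R^{3\times\cdots\times3\times2}.$$
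The truncation is $(2,\dots,2,1)$. For $n\le d$, the off-diagonal contributions $h$ and $-h$ to the Gram matrix cancel, leaving
$$A_{(n)}A_{(n)}^T=\operatorname{diag}\Big(\tfrac{3-\alpha}2+(d-1)h^2,\ \ h^2+\tfrac\alpha2,\ \ H\Big).$$
For large $H$, the projector $P_n$ therefore has range $\operatorname{span}(e_1,e_3)$, and the gap ratio is
$$q=\frac\alpha2-\frac{(d-1)\alpha^2}{12}+O(\alpha^3).$$
Every sufficiently small $q>0$ arises in this way. In mode $N$, the gap ratio is $O(1/H)$ and $P_N=e_1e_1^T+O(1/H)$, while $\|\mathcal A\|=O(\sqrt H)$. As $H\to\infty$, the squared error of $t$-HOSVD thus tends to $\frac12+dh^2$.

The feasible tensor $\big((e_1+he_2)^{\circ d}+\sqrt H\,e_3^{\circ d}\big)\circ e_1$ shows that
$$\mathrm{opt}\le\tfrac12+(1+h^2)^d-1-dh^2=\tfrac12+\tbinom d2h^4+O(h^6).$$
Dividing, we obtain for fixed $N$
$$\begin{aligned}C_t(q,\dots,q)&\ge1+\frac{d\alpha}2-\frac{d\alpha^2}2-\frac{d(d-1)\alpha^2}{16}+O(\alpha^3)\\&=1+(N-1)q+\frac{(N-1)(N-26)}{12}\,q^2+O(q^3).\end{aligned}$$
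This exceeds $c$ when $N\ge27$ and $q$ is sufficiently small.

## 6 Conclusions

The ratios that govern the convergence of ALS also govern the accuracy of the truncated HOSVD. For $st$-HOSVD we determined the optimal constant and a processing order that minimizes it. For $t$-HOSVD we determined the constant exactly when $c^2q_{\min}\ge4$, and to within $\min\{1,2/c\}$ otherwise. With a fixed common ratio $q$, large $N$ and vanishing tolerance, the factor $\sqrt N$ of [11] can be lowered to $\sqrt{1+(N-1)q}$, and no further, for $t$-HOSVD-ALS. For $st$-HOSVD-ALS it cannot be lowered below $\sqrt{N-O(1)}$.

The exact value of $C_t$ remains open for $c^2q_{\min}<4$, even for $N=3$. The examples that approach $C_{st}$ may need large truncations, so the optimal constants for prescribed small $R_n$ are also of interest.

## Appendix A. Proof of Lemma 1

Write $\mu_i=\sigma_i^2(M)$, $\lambda_i=\sigma_i^2(K)$ and $G=PK$. Then $\lambda_i\le\mu_i$ and $\sum_i(\mu_i-\lambda_i)=\Lambda$, so
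$$\sum_{i\le r}\lambda_i=\|G\|^2+\epsilon,\qquad\sum_{i\le r}\mu_i\le\|G\|^2+\epsilon+\Lambda.\tag{A.1}$$
Let $W=\sqrt p\,P+P^\perp$. We claim that every projector $V$ of rank at most $r$ satisfies
$$\|WKV\|^2\le p(\|G\|^2+\Lambda)+\Delta.\tag{A.2}$$
If $p=1$, this follows from the first part of (A.1). We may therefore assume $p=(1+\delta)q$.

Let $\Pi$ project onto the row space of $G$. Split $P^\perp K=X_1+X_2$, where
$$X_1=P^\perp K\Pi,\qquad X_2=P^\perp K\Pi^\perp=K-K\Pi.$$
Put $\epsilon_1=\|X_1\|^2$. Since $\operatorname{rank}K\Pi\le r$, the numbers $\sigma_j^2(X_2)-\lambda_{r+j}$ are nonnegative. Their sum is $\epsilon-\epsilon_1$, so in particular $\epsilon_1\le\epsilon$.

The matrices $G$ and $X_2$ have orthogonal column spaces and orthogonal row spaces. Up to order and zeros, the squared singular values of $\sqrt q\,G+X_2$ are therefore
$$q\sigma_1^2(G),\dots,q\sigma_r^2(G),\ \sigma_1^2(X_2),\ \sigma_2^2(X_2),\dots$$
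After nonnegative amounts totalling $\epsilon-\epsilon_1$ are subtracted, this list is bounded term by term by
$$q\mu_1,\dots,q\mu_r,\ \mu_{r+1},\ \mu_{r+2},\dots$$
The latter list is nonincreasing by the gap assumption. Hence
$$q\|GV\|^2+\|X_2V\|^2\le q\sum_{i\le r}\mu_i+\epsilon-\epsilon_1.$$
Also $\|(X_1+X_2)V\|^2\le(1+\delta)\|X_2V\|^2+(1+1/\delta)\epsilon_1$. Combining the last two inequalities gives
$$\|WKV\|^2\le p\sum_{i\le r}\mu_i+(1+\delta)(\epsilon-\epsilon_1)+(1+1/\delta)\epsilon_1.$$
Now (A.2) follows from (A.1), $p\le1$ and $\delta\le1/\delta$.

Since $\operatorname{rank}WY\le r$, the Eckart–Young theorem for $WK$ and (A.2) yield
$$p\|P(K-Y)\|^2+\|P^\perp(K-Y)\|^2\ge\|WK\|^2-\max_V\|WKV\|^2\ge\|P^\perp K\|^2-p\Lambda-\Delta.$$
This is (3.1). If $\epsilon=0$, let $\delta\to0$. $\square$

## Appendix B. Proof of Theorem 1

The lower bound was proved in Sec. 5.2. Here and in Appendix C we allow inexact projectors, for use in Theorem 3. Let $\epsilon_n$ be the excess of $P_n$ for $K_n$. For the exact algorithms, set $p_n=q_n$ and $\Delta_n=0$. Otherwise, set $p_n=\min\{1,(1+\delta)q_n\}$ and $\Delta_n=(2+1/\delta)\epsilon_n$. In both cases $\epsilon_n\le\Delta_n$.

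Let $\mathcal B_0$ attain (1.1), and define
$$\mathcal B_n=P_n\mathcal B_{n-1},\quad\mathcal E_n=\mathcal A_n-\mathcal B_n,\quad\Lambda_n=\|\mathcal A-\mathcal A_n\|^2,\quad F_n=\|\mathcal A-\mathcal B_n\|^2.$$
Every $\mathcal B_n$ is feasible in (1.1). Since $\mathcal E_n=P_n\mathcal E_{n-1}$, we have $\|\mathcal E_n\|^2\le F_0=\mathrm{opt}$. Orthogonality gives
$$F_n=\Lambda_n+\|\mathcal E_n\|^2,\qquad\Lambda_n=\Lambda_{n-1}+\|P_n^\perp\mathcal A_{n-1}\|^2,$$
and hence
$$F_n-F_{n-1}=\|P_n^\perp\mathcal A_{n-1}\|^2-\|P_n^\perp\mathcal E_{n-1}\|^2.$$

For $st$-HOSVD we bound this increment in two ways. The matrix $K_n$ is $A_{(n)}$ multiplied on the right by a projector. Lemma 1 with $M=A_{(n)}$, $K=K_n$ and $Y=(\mathcal B_{n-1})_{(n)}$ gives
$$F_n-F_{n-1}\le p_n(\|\mathcal E_n\|^2+\Lambda_{n-1})+\Delta_n\le p_nF_{n-1}+\Delta_n.$$
On the other hand, the Eckart–Young theorem gives
$$\|P_n^\perp\mathcal A_{n-1}\|^2\le\|\mathcal E_{n-1}\|^2+\epsilon_n,\tag{B.1}$$
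so $F_n-F_{n-1}\le F_0+\Delta_n$. Together,
$$F_n\le\min\{(1+p_n)F_{n-1},\ F_{n-1}+F_0\}+\Delta_n.$$
Let $s_n$ be the sequence of Theorem 1 formed from $\mathbf p$. Since $s_n\ge1$, induction yields $F_n\le s_n(F_0+\sum_{m\le n}\Delta_m)$. Finally, (B.1) with $n=N$ gives $\Lambda_N\le F_{N-1}+\Delta_N$, so
$$\|\mathcal A-\hat{\mathcal A}\|^2\le s_{N-1}\Big(\mathrm{opt}+\sum_n\Delta_n\Big).\tag{B.2}$$
The exact case is the required upper bound. $\square$

## Appendix C. Proof of Theorem 2

The lower bound was proved in Sec. 5.2. We keep the notation of Appendix B, now with the projectors of $t$-HOSVD, and form $c$ from $\mathbf p$. We prove
$$\|\mathcal A-\hat{\mathcal A}\|^2\le\bar C_t(\mathbf p)\Big(\mathrm{opt}+\sum_n\Delta_n\Big).\tag{C.1}$$
By Lemma 1 with $K=M=A_{(n)}$, every $\mathcal Y$ with $\operatorname{rank}Y_{(n)}\le R_n$ satisfies
$$\|P_n^\perp\mathcal A\|^2\le\|P_n^\perp(\mathcal A-\mathcal Y)\|^2+p_n\|P_n(\mathcal A-\mathcal Y)\|^2+\Delta_n.\tag{C.2}$$

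**The product bound.** We have $F_n=\|P_n^\perp\mathcal A\|^2+\|P_n(\mathcal A-\mathcal B_{n-1})\|^2$. Taking $\mathcal Y=\mathcal B_{n-1}$ in (C.2) gives
$$F_n\le(1+p_n)F_{n-1}-p_n\|P_n^\perp(\mathcal A-\mathcal B_{n-1})\|^2+\Delta_n.$$
Applying $P_1\cdots P_{n-1}$ inside the norm shows that
$$\|P_n^\perp(\mathcal A-\mathcal B_{n-1})\|^2\ge\|P_n^\perp\mathcal E_{n-1}\|^2=\|\mathcal E_{n-1}\|^2-\|\mathcal E_n\|^2.$$
Unrolling the recurrence, we find
$$F_N\le F_0\prod_n(1+p_n)-p_{\min}\big(F_0-\|\mathcal E_N\|^2\big)+\Big(\sum_n\Delta_n\Big)\prod_{n\ge2}(1+p_n).$$
The squared error is $F_N-\|\mathcal E_N\|^2$. Moreover, $p_{\min}\le1$ and $\prod_{n\ge2}(1+p_n)\le\prod_n(1+p_n)-p_{\min}$. Thus (C.1) holds with $\prod_n(1+p_n)-p_{\min}$ as the constant.

**The additive bounds.** It remains to obtain the constant $C$ in each of two cases:

1. $C=c$, assuming $c^2p_{\min}\ge4$;
2. $C=c+\min\{1,2/c\}$.

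In both cases $C\ge2$. In case 2 we also have $C-c\ge2/C$.

For $\omega\subseteq\{1,\dots,N\}$ and any tensor $\mathcal X$, put
$$\mathcal X_\omega=\prod_{n\in\omega}P_n^\perp\prod_{n\notin\omega}P_n\,\mathcal X.$$
This decomposes the tensor space orthogonally. Write $\mathcal B=\mathcal B_0$ and $\mathcal E=\mathcal A-\mathcal B$.

We use a different comparison tensor in each mode. Define
$$t_0=0,\qquad t_k=\frac{k-1}{C+k-1}\quad(k\ge1),\qquad\mathcal Y_n=\sum_\omega\big(1-t_{|\omega\setminus\{n\}|}\big)\mathcal B_\omega.$$
The coefficient does not depend on whether $n\in\omega$. Hence $\mathcal Y_n$ arises from $\mathcal B$ by a linear map acting on the other modes only, and its mode-$n$ rank is at most $R_n$.

Apply (C.2) to $\mathcal Y_n$ and sum over $n$. Since
$$\sum_n\|P_n^\perp\mathcal A\|^2=\sum_\omega|\omega|\,\|\mathcal A_\omega\|^2,\qquad\|\mathcal A-\hat{\mathcal A}\|^2=\sum_{\omega\ne\emptyset}\|\mathcal A_\omega\|^2,$$
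we obtain
$$\|\mathcal A-\hat{\mathcal A}\|^2\le\sum_\omega\Phi_\omega+\sum_n\Delta_n.$$
Here $\Phi_\emptyset=(\sum_np_n)\|\mathcal E_\emptyset\|^2$, and for $k=|\omega|\ge1$,
$$\Phi_\omega=k\|\mathcal E_\omega+t_{k-1}\mathcal B_\omega\|^2+\Big(\sum_{n\notin\omega}p_n\Big)\|\mathcal E_\omega+t_k\mathcal B_\omega\|^2-(k-1)\|\mathcal E_\omega+\mathcal B_\omega\|^2.$$
Because $\sum_\omega\|\mathcal E_\omega\|^2=\mathrm{opt}$, it suffices to show $\Phi_\omega\le C\|\mathcal E_\omega\|^2$ for every $\omega$.

For $k=0$ this follows from $\sum_np_n\le c$. For $k=1$ it follows from $t_0=t_1=0$ and $1+\sum_{n\notin\omega}p_n\le c$.

For $k\ge2$, put
$$z=C+k-1,\qquad g=t_k-t_{k-1}=\frac C{z(z-1)},\qquad\mathcal U=\mathcal E_\omega+t_k\mathcal B_\omega,$$
$$m=C-1-\sum_{n\notin\omega}p_n\ \ge\ C-c+(k-1)p_{\min}>0.$$
Expanding and using $zt_k=k-1$ gives
$$C\|\mathcal E_\omega\|^2-\Phi_\omega=m\|\mathcal U\|^2+2kg\langle\mathcal U,\mathcal B_\omega\rangle+\Big(\frac{C(k-1)}z-kg^2\Big)\|\mathcal B_\omega\|^2.$$
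This form is nonnegative if $C(k-1)/(zg^2)\ge k+k^2/m$. The left side equals $(k-1)z(z-1)^2/C$, and $z-1\ge C$. It is therefore enough to check that
$$k+\frac{k^2}m\le(k-1)\,C\,(C+k-1).\tag{C.3}$$

In case 1, $m\ge4(k-1)/C^2$. Since $k\le2(k-1)$, we have $k^2/m\le(k-1)C^2$ and $k\le(k-1)^2C$. Adding these gives (C.3).

In case 2, $m\ge2/C$, and so
$$k+\frac{k^2}m\le\frac{Ck(k+1)}2\le C(k-1)(k+1)\le(k-1)\,C\,(C+k-1).$$

This proves (C.1). The exact case is the required upper bound. $\square$

## Appendix D. Proof of Theorem 3

For both algorithms,
$$\sum_{j>R_n}\sigma_j^2(K_n)\le\sum_{j>R_n}\sigma_j^2(A_{(n)})\le\mathrm{opt}.$$
Squaring (4.1) therefore gives
$$\epsilon_n\le2\eta\|\mathcal A\|\sqrt{\mathrm{opt}}+\eta^2\|\mathcal A\|^2.$$
With $\kappa=(2+1/\delta)N\ge1$, it follows that
$$\mathrm{opt}+\sum_n\Delta_n\le\mathrm{opt}+2\kappa\eta\|\mathcal A\|\sqrt{\mathrm{opt}}+\kappa\eta^2\|\mathcal A\|^2\le\big(\sqrt{\mathrm{opt}}+\kappa\eta\|\mathcal A\|\big)^2.$$
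Substituting this into (B.2) and (C.1) completes the proof. $\square$
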